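\documentclass[9pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the DPCP-p Response-Time Bound for Parallel Real-Time Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DPCP-p is a locking protocol for parallel real-time tasks with non-nested critical sections under federated scheduling. Its analysis rests on a theorem of Yang et al., which bounds the time for which a path of a heavy, constrained-deadline task is pending. We prove this theorem, in the form of an identity, by following a single vertex or agent, the \emph{proxy} of the path: either the proxy executes, or every processor of the task is busy. As the original proof also requires, we count intra-task interference while the path waits for a preempted local lock holder. The printed definition omits this work, and an example shows that the inequality is false without it. The published computable bound is unaffected, and we derive it as well.
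\end{abstract}

\section{Introduction}
Federated scheduling~\cite{Li14} gives each heavy parallel task its own processors. Tasks that share resources can still delay one another, so they need a locking protocol with predictable delays. Yang, Chen, Jiang, Guan and Lei~\cite{Yang20} proposed DPCP-p, which carries the Distributed Priority Ceiling Protocol (DPCP)~\cite{RSL88} over to this setting. Their main theorem states that a path $\lambda_i$ of a heavy task on $m_i$ processors is pending for a time
\begin{equation}
\label{eq:main}
r_i\leq\mathcal{L}(\lambda_i)+B_i+b_i+(I_i^{\text{intra}}+I_i^A)/m_i .
\end{equation}
Here $\mathcal{L}(\lambda_i)$ is the length of the path, $B_i$ and $b_i$ measure blocking, and $I_i^{\text{intra}}$ and $I_i^A$ measure interference. Deadlines are constrained and critical sections are not nested.

The proof in~\cite{Yang20} is the only earlier one that we know. It distinguishes four states of the path and six sources of delay, splits $I_i^A$ into two parts, and then recombines the pieces. We observe that the first three terms of~(\ref{eq:main}) all pay for the execution of one object, which we call the \emph{proxy} of the path. The last term is the time for which the proxy does not execute. The theorem then follows from one definition and one dichotomy, namely the one that Graham~\cite{Graham69} used for tasks without locks. The proof uses no lemma, and it gives an equality when $\mathcal{L}(\lambda_i)$ is replaced by the actual execution time of the path (Theorem~\ref{thm:main}).

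One definition needs a correction. In~\cite{Yang20}, intra-task interference is defined only at times when the path is ready. The proof there also needs it to be counted when the path waits for a preempted local lock holder. We use this wider definition, and show in Sect.~\ref{sec:discussions} that (\ref{eq:main}) fails for the narrower one. The correction costs nothing: we recover the published computable bound term by term (Theorem~\ref{thm:explicit}).

\section{System Model and Terminologies}
We work in the model of~\cite{Yang20}, with tasks $\tau_1,\dots,\tau_n$ on identical processors $\wp_1,\dots,\wp_m$.

\noindent\textbf{Parallel Tasks.}
Task $\tau_i$ releases jobs at least $T_i$ apart. It has a relative deadline $D_i\leq T_i$ and a distinct priority $\pi_i$, where larger means higher. Its Worst-Case Response Time (WCRT) is $R_i$. A job $J_i$ is a directed acyclic graph of sequential vertices. Vertex $v$ needs at most $C_v$ units of execution, of which at most $C'_v$ lie outside critical sections. An unfinished vertex of a released job is \emph{pending} once its predecessors have finished.

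A \emph{complete path} $\lambda_i$ runs from a vertex without predecessors to one without successors, and $\mathcal{L}(\lambda_i)=\sum_{v\in\lambda_i}C_v$. At most one of its vertices is pending at a time. We call $\lambda_i$ pending, ready or suspended when that vertex is. The vertices of $J_i$ outside $\lambda_i$ are \emph{off-path}.

\noindent\textbf{Shared Resources.}
Each resource $\ell_q$ is guarded by a lock. Each vertex has a bound on its number of requests to $\ell_q$. These bounds sum to $N_{i,q}$ over a job and to $N^\lambda_{i,q}$ over $\lambda_i$. A critical section of $\tau_i$ on $\ell_q$ has length at most $L_{i,q}$. Critical sections are not nested. A vertex suspends only for a resource, and a pending vertex that is not suspended is \emph{ready}.

\noindent\textbf{Scheduling.}
The task $\tau_i$ under analysis is \emph{heavy}, i.e., $\sum_v C_v>D_i$. Its vertices run on a \emph{cluster} $\wp(\tau_i)$ of $m_i$ processors, which runs no vertex of another task. Scheduling is \emph{work-conserving}: if a ready vertex of $\tau_i$ is not executing, the whole cluster is busy.

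As usual, overheads are ignored, a bounded interval contains finitely many events, and the state at time $t$ is the state after the events at $t$. Empty vertices and sections are skipped, so whatever is pending has work left.

\section{The Distributed Locking Protocol DPCP-p}
\subsection{The Synchronization Framework}
A resource is \emph{local} if only one task uses it, and \emph{global} otherwise. Vertices execute their own local critical sections. Each global resource is placed on one processor, possibly inside a cluster, and every request to it is executed there by an \emph{agent}. Such a request has the priority of its task and is \emph{pending} from its issue to its completion.

Let $\Phi^L$ be the set of local resources of $\tau_i$, and $\Phi(\wp_k)$ the set of global resources on $\wp_k$. The \emph{ceiling} $\Pi_q$ of a global resource $\ell_q$ is the highest priority of a task that uses it.

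\subsection{Locking Rules}
\textbf{Rule 1.} A vertex that requests a local resource takes the lock if it is free, and suspends otherwise. A released lock passes at once to a waiting vertex, if there is one. Lock holders are ready and are scheduled before other ready vertices. Each of these two classes is served in FIFO order.

\textbf{Rule 2.} A vertex that requests a global resource on $\wp_k$ suspends until the request completes. The request is granted its lock when its priority exceeds the ceilings of all locked resources in $\Phi(\wp_k)$. Waiting requests are tested at every issue and release, highest priority first.

\textbf{Rule 3.} If some request holds a lock on $\wp_k$, then $\wp_k$ executes the agent of the highest-priority such request, preempting any vertex.

Rule 3 expresses the priority boost given to agents in~\cite{Yang20}. The wake-up steps of Rules 1 and 2 are implicit there. A request is refused only if another one holds a lock on the same processor. Hence \emph{a processor with a pending request is always executing an agent}.

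The next lemma is the classical blocked-at-most-once property~\cite{SRL90}, stated for DPCP-p in~\cite[Lemma 1]{Yang20}. It is not needed for Theorem~\ref{thm:main}, and we prove it for use in Sect.~\ref{sec:bounds}.

\begin{lemma}
\label{lem:once}
While a request $\Re$ of $\tau_i$ is pending on $\wp_k$, at most one lower-priority request executes on $\wp_k$, and the resource of that request has ceiling at least $\pi_i$.
\end{lemma}
\begin{proof}
Call a lock on $\wp_k$ \emph{high} if its ceiling is at least $\pi_i$. While $\Re$ is pending, a high lock is held: either its own, or one that makes it wait. As $\Re$ is tested before lower-priority requests, none of them is granted a lock in this period.

Suppose that a lower-priority request $X$ executes in this period. A newly granted request outranks the ceilings of all held locks, and hence their holders. So $X$, the highest-priority holder, is the most recent holder, and all other held locks have ceilings below its priority. The high lock is therefore held by $X$. Two such requests would both have held high locks when $\Re$ was issued, but the earlier would have barred the later.
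\end{proof}

\section{Worst-Case Response Time Analysis}
Fix a schedule, a job $J_i$, a complete path $\lambda_i$, and a bounded time interval in which no other job of $\tau_i$ is pending. All times and workloads below are measured in this interval. Let $r_i$ be the time for which $\lambda_i$ is pending. In~\cite{Yang20}, jobs finish within $D_i\leq T_i$ and the interval is the lifetime of $J_i$.

Bounds on $r_i$ give bounds on $R_i$ by the standard \emph{key path} construction~\cite{Graham69,Jiang20}. Start from a vertex $v$ and step repeatedly to the predecessor that finished last. Each vertex of the resulting chain becomes pending just as the one before it finishes. Thus a complete path that contains the chain is pending without a break from the release of $J_i$ until $v$ finishes. If $v$ is the last vertex to finish, then $r_i$ is the response time of $J_i$.

\subsection{Blocking and Interference}
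We call $\lambda_i$ \emph{stalled} if it is ready and not executing, or is suspended on a local lock whose holder is not executing. The four delays are as follows.
\begin{itemize}
\item \emph{Inter-task blocking} $B_i$ is the work done by agents of other tasks on a processor while $\lambda_i$ has a request pending there.
\item \emph{Intra-task blocking} $b_i$ is the same for agents of off-path vertices, plus the work done by the holder of a local lock while $\lambda_i$ is suspended on that lock.
\item \emph{Intra-task interference} $I_i^{\text{intra}}$ is the work done on the cluster by off-path vertices while $\lambda_i$ is stalled.
\item \emph{Agent interference} $I_i^A$ is the work done on the cluster by agents while $\lambda_i$ is stalled.
\end{itemize}
These are the quantities of~\cite{Yang20}, with the correction to $I_i^{\text{intra}}$ described in the introduction. (Counting agents outside the cluster in $I_i^A$ would only weaken the bound.) Let $e_i\leq\mathcal{L}(\lambda_i)$ be the work done by the vertices of $\lambda_i$ and their agents.

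\begin{theorem}
\label{thm:main}
With the definitions above, in any bounded interval in which no other job of $\tau_i$ is pending,
\[
r_i=e_i+B_i+b_i+(I_i^{\text{intra}}+I_i^A)/m_i .
\]
In particular, (\ref{eq:main}) holds.
\end{theorem}
\begin{proof}
While a vertex $v$ of $\lambda_i$ is pending, let the \emph{proxy} be the holder of the local lock on which $v$ is suspended, or the agent executing on the processor where $v$ has a request pending, or, if $v$ is not suspended, $v$ itself. The proxy exists by the locking rules. It is never suspended, because critical sections are not nested.

By definition, $e_i$, $b_i$ and $B_i$ are the work of the proxy, sorted by whether it belongs to $\lambda_i$, to the rest of $J_i$, or to another task. So the proxy executes for exactly $e_i+b_i+B_i$ time units.

The other pending instants are exactly the stalled ones. At each of them the proxy is a ready vertex that is not executing, so all $m_i$ processors run off-path vertices or agents. These instants therefore last $(I_i^{\text{intra}}+I_i^A)/m_i$ in total.
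\end{proof}

\subsection{Upper Bounds on Blocking and Interference}
\label{sec:bounds}
The proof of the main theorem is now complete. To confirm that nothing has been lost, we derive from it the computable bound of~\cite[Lemmas 2--6]{Yang20}.

For $j\neq i$, let $\eta_j(x)$ bound the number of jobs of $\tau_j$ that are pending during any interval $[t,t+x)$. Given a bound $R_j$ on their response times, one may take $\eta_j(x)=\lceil(x+R_j)/T_j\rceil$. Define
\begin{align*}
M_q&=(N_{i,q}-N^\lambda_{i,q})L_{i,q},\qquad
M^k=\sum_{\ell_q\in\Phi(\wp_k)}M_q,\\
\zeta^k(x)&=\sum_{j\neq i}\ \sum_{\ell_q\in\Phi(\wp_k)}\eta_j(x)N_{j,q}L_{j,q}.
\end{align*}
In an interval of length $x$, these bound the off-path work on $\ell_q$, the off-path agent work on $\wp_k$, and the agent work of other tasks on $\wp_k$, respectively. Let $\gamma^k(x)$ be the part of $\zeta^k(x)$ with $\pi_j>\pi_i$. Let $\beta^k$ be the largest $L_{j,u}$ with $\pi_j<\pi_i$, $\ell_u\in\Phi(\wp_k)$ and $\Pi_u\geq\pi_i$, or $0$ if there is none.

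Let $Q$ be the set of resources $\ell_q$ with $N^\lambda_{i,q}>0$. For each $\ell_q\in Q\cap\Phi(\wp_k)$, choose $W_q>0$ such that
\begin{equation}
\label{eq:W}
L_{i,q}+M^k+\beta^k+\gamma^k(W_q)\leq W_q ,
\end{equation}
and put
\[
\varepsilon^k=\sum_{\ell_q\in Q\cap\Phi(\wp_k)}N^\lambda_{i,q}\bigl(\beta^k+\gamma^k(W_q)\bigr).
\]
If one of these $W_q$ does not exist, put $\varepsilon^k=\infty$. The bounds of~\cite{Yang20} on $B_i$, $b_i$ and $I_i^{\text{intra}}+I_i^A$ are
\begin{align*}
\bar B(x)&=\sum_k\min\bigl(\varepsilon^k,\zeta^k(x)\bigr),\\
\bar b&=\sum_{\ell_q\in Q\cap\Phi^L}M_q+\sum_{k:\,Q\cap\Phi(\wp_k)\neq\emptyset}M^k,\\
\bar I(x)&=\sum_{v\notin\lambda_i}C'_v+\sum_{\ell_q\in\Phi^L}M_q
+\sum_{\wp_k\in\wp(\tau_i)}\bigl(M^k+\zeta^k(x)\bigr).
\end{align*}

\begin{theorem}
\label{thm:explicit}
Let the bounds $\eta_j$ be valid. Suppose that for every complete path $\lambda_i$ there is an $x_\lambda\in(0,D_i]$ with
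\begin{equation}
\label{eq:test}
\mathcal{L}(\lambda_i)+\bar B(x_\lambda)+\bar b+\bar I(x_\lambda)/m_i\leq x_\lambda .
\end{equation}
Then $R_i\leq\max_\lambda x_\lambda$.
\end{theorem}
\begin{proof}
Otherwise, let $J_i$, released at time $a$, be the first job of $\tau_i$ that is unfinished at $a+\max_\lambda x_\lambda$. Build a key path $\lambda_i$ from a vertex pending at that time, and put $x=x_\lambda$. Since $\max_\lambda x_\lambda\leq T_i$, no other job of $\tau_i$ is pending in $[a,a+x)$. In this interval $r_i=x$. Also $e_i<\mathcal{L}(\lambda_i)$, because $\lambda_i$ has work left at $a+x$.

The sum $\bar b$ covers all off-path critical sections on the local locks and processors at which $\lambda_i$ can issue requests, so $b_i\leq\bar b$. The sum $\bar I(x)$ covers all work on the cluster that does not belong to $\lambda_i$, so $I_i^{\text{intra}}+I_i^A\leq\bar I(x)$. Likewise, the part of $B_i$ done on $\wp_k$ is at most $\zeta^k(x)$.

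That part is also at most $\varepsilon^k$. Indeed, let $\varepsilon^k<\infty$, and suppose that a request of $\lambda_i$ to $\ell_q\in\Phi(\wp_k)$ is pending in the interval for longer than $W_q$. Then $\wp_k$ executes agents throughout its first $W_q$ time units. The request itself receives less than $L_{i,q}$ of them. By Lemma~\ref{lem:once}, the other requests receive at most $M^k+\beta^k+\gamma^k(W_q)$, which contradicts~(\ref{eq:W}). So each such request is pending for at most $W_q$, and adds at most $\beta^k+\gamma^k(W_q)$ to $B_i$.

Thus $B_i\leq\bar B(x)$. Theorem~\ref{thm:main} and (\ref{eq:test}) now give $x<x$, a contradiction.
\end{proof}

The analysis of~\cite{Yang20} is the case in which $W_q$ and $x_\lambda$ are the least positive solutions of (\ref{eq:W}) and (\ref{eq:test}) with equality.

\section{Discussions}
\label{sec:discussions}
\noindent\textbf{The correction is necessary.}
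Let $\tau_i$ have the cluster $\{\wp_1,\wp_2,\wp_3\}$, local resources $\ell_1,\ell_2$, and $D_i=T_i=6+A$, where $A\geq1$. It has three vertices and no edges:
\begin{itemize}
\item $u$ uses $\ell_1$ for $3+A$ units;
\item $w$ runs for $1$ unit and then uses $\ell_2$ for $3$ units;
\item $v$ runs for $2$ units and then uses $\ell_2$ for $1$ unit.
\end{itemize}
They start at time $0$ on $\wp_1$, $\wp_2$ and $\wp_3$, respectively. Vertex $w$ locks $\ell_2$ at time $1$, and $v$ suspends on it at time $2$. At time $3$, other tasks issue two global requests of length $A$, one on $\wp_2$ and one on $\wp_3$. During $[3,3+A)$ the remaining processor runs $u$, which precedes $w$ in FIFO order. Then $w$ finishes at time $4+A$, and $v$ finishes at time $5+A$.

For the key path $\lambda_i=(v)$ we have
\[
r_i=5+A,\quad \mathcal{L}(\lambda_i)=3,\quad B_i=0,\quad b_i=2,\quad I_i^A=2A .
\]
Vertex $v$ executes whenever it is ready. So the definition printed in~\cite{Yang20} gives $I_i^{\text{intra}}=0$ in this schedule, and the right side of~(\ref{eq:main}) is $5+2A/3<r_i$. Our definition gives $I_i^{\text{intra}}=A$, and equality.

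The original proof equates $m_i$ times the stalled time with the sum of intra-task and agent interference, so it too needs the wider definition. In general, let $H$ be the part of $I_i^{\text{intra}}$ done while $\lambda_i$ is suspended. By Theorem~\ref{thm:main}, a schedule satisfies the narrow version of~(\ref{eq:main}) exactly when $H\leq m_i(\mathcal{L}(\lambda_i)-e_i)$. In particular, the narrow version holds for paths that request no local resource.

\noindent\textbf{A tighter test.}
Let $K(x)$ be the sum of the terms of $\bar B(x)+\bar b$ that belong to local resources or to processors of the cluster. The blocking work $y$ done on the cluster is at most $K(x)$. This work is covered by $\bar I(x)$, but it is not interference, since the path is not stalled while its proxy executes. Hence $I_i^{\text{intra}}+I_i^A\leq\bar I(x)-y$. As $y+(\bar I(x)-y)/m_i$ is non-decreasing in $y$, Theorem~\ref{thm:explicit} remains true with $\bar I-K$ in place of $\bar I$. Jiang et al.~\cite{Jiang20} split the lock-holding time of spin locks in a similar way.

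\section{Related Work}
The key path and the ``executing or all busy'' dichotomy are due to Graham~\cite{Graham69}. They underlie federated scheduling~\cite{Li14} and later analyses of tasks without locks, e.g.,~\cite{Ueter22}. For parallel tasks that execute critical sections locally, spin locks are analyzed in~\cite{Dinh18,Jiang20} and semaphores in~\cite{Jiang19}. For sequential tasks under global scheduling, Yang, Wieder and Brandenburg~\cite{YWB15} already count the execution of a blocking lock holder in full and divide the other delays by the number of processors.

The priority ceiling mechanism comes from~\cite{SRL90} and its distributed form from~\cite{RSL88}. The protocol, the four delays, inequality~(\ref{eq:main}) and the expressions in Sect.~\ref{sec:bounds} are from~\cite{Yang20}, whose proof also applies work conservation to the stalled time. The fixed-point step in Theorem~\ref{thm:explicit} is standard response-time analysis~\cite{JP86}.

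Letting a lock holder stand in for the task that it blocks is the idea behind priority inheritance~\cite{SRL90}, bandwidth inheritance~\cite{FLC12} and proxy execution (see, e.g.,~\cite{Phagan11}), from which we take the name. In those works it is a run-time mechanism. Here it is only a way of reading the schedule, extended to whichever agent occupies the processor on which the path waits.

\section{Conclusion}
With non-nested critical sections, a pending path of a heavy task under DPCP-p always has a proxy that is not suspended. Asking whether this proxy executes proves the response-time theorem as an identity, provided that intra-task interference is counted whenever the path is stalled. The published computable bound follows unchanged.

\end{document}
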